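\documentclass[10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\cA}{{\cal A}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cN}{{\cal N}}
\newcommand{\mX}{\mathbb{X}}
\newcommand{\mY}{\mathbb{Y}}
\newcommand{\cip}{\mbox{\,$\perp\!\!\!\perp$\,}}
\newcommand{\cd}{\,|\,}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\result}[2]{\medskip\noindent\textbf{#1} {\itshape #2}\medskip}

\title{Acyclic probabilistic finite automata that are graphical models\\ in some coding of the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\citet{EA} characterized the acyclic probabilistic finite automata that are graphical models for the
observed variables, taken in their given order. Here the characterization is extended to arbitrary
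recodings of the sample space, with structural zeroes allowed. It is shown that an automaton is a
graphical model in some coding if and only if, after two elementary operations on its graph, the path
counts between any two levels form a constant block pattern. An equivalent condition is that the model
be invariant under a transitive abelian group. Consequently, an automaton that is equivalent to a
graphical model of any kind, hidden variables included, is equivalent to the undirected model of an
interval graph. The condition can be tested, and the graph and the new variables found, in time
polynomial in the size of the automaton. Finally, the graphical models that arise in this way are
identified.
\end{abstract}

\section{Introduction}

\citet{EA} studied the acyclic probabilistic finite automata (APFA) of \citet{Ron} as models for
discrete longitudinal data, and determined when such a model is a conventional graphical model. Their
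answer is \emph{property Q}: the state reached at each time must consist of the values of a fixed subset
of the variables observed so far. This result, like its later counterparts for staged trees
\citep{LV,VCL}, takes the variables as given. But the dimension of a model, its maximized likelihood and
its likelihood ratio tests do not depend on how the outcomes are named. An APFA without property Q may
therefore be a familiar graphical model in disguise.

To see how this can happen, let $X_1,\dots,X_p$ take the values 0 and 1, where $p\ge3$. Consider the
APFA whose state at time $i<p$ records whether the number of ones so far is odd or even. Property Q
fails, and the only undirected graphical model for $X_1,\dots,X_p$ that contains this APFA is the
saturated one, with $2^p-1$ parameters. Now put
\begin{equation}
Y_i=X_1+\dots+X_i \pmod 2,\qquad i=1,\dots,p.
\label{eq:parity}
\end{equation}
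This is a one-to-one recoding of the data. In the new variables the APFA is exactly a first order Markov
chain, with $2p-1$ parameters.

In this paper we find all the APFA for which such a recoding exists. The recoding may be any bijection:
it need not respect time, and the number and the ranges of the new variables are unrestricted. The APFA
may have structural zeroes. The graphical model may be of any kind, and may involve hidden variables.
The main result, Theorem~1 in Section~\ref{sec:markov}, replaces property Q by a condition on path
counts, and shows that the condition can be tested in polynomial time, although the sample space is
typically exponentially large. Theorem~2 treats the converse question. Theorem~3 deals with the case of
no recoding, and includes the characterization by property Q.

The material is arranged in this way. Section~\ref{sec:networks} fixes the terminology, and
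Section~\ref{sec:counts} introduces the condition on path counts. Section~\ref{sec:twist} describes two
operations that leave a model unchanged, and Section~\ref{sec:profiles} an invariant that takes account
of them. The theorems are derived in Section~\ref{sec:markov} and applied in
Section~\ref{sec:application}. Section~\ref{sec:related} compares them with earlier work, and
Section~\ref{sec:discussion} closes with some general remarks. Three longer proofs are placed in
appendices.

\section{Networks and Recodings}
\label{sec:networks}

By a \emph{network} $\cN$ we mean a finite acyclic directed multigraph with two distinct nodes, the root
and the sink, such that every node and every edge lies on a directed path from root to sink. These paths
are called \emph{routes}, and are treated as sets of edges. The other nodes are \emph{internal}. We write
$s(e)$ and $t(e)$ for the source and target of an edge $e$, $\Omega$ for the set of routes, and
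$\Omega_e$ for the set of routes that use $e$.

A network is \emph{levelled} if all its routes have the same length $m$. The nodes then fall into levels
$0,\dots,m$, and we call the set of edges from level $k-1$ to level $k$ the $k$th \emph{layer}. An APFA
is a levelled network whose edges carry symbols, distinct among the edges that leave any one node, so
that each route can be identified with its string of symbols. It is \emph{complete} if these strings
make up a product $\prod\mX_i$, where we suppose that each $\mX_i$ has at least two elements. In an
incomplete APFA we regard the missing strings as structural zeroes. General networks include the simple
chain event graphs of \citet{TS}, and Theorems 1 and 2 apply to these too.

Throughout, models consist of strictly positive distributions. The model $\cM(\cN)$ is the set of
distributions $P(x)=\prod_{e\in x}\pi(e)$ on $\Omega$, where the $\pi(e)$ are positive and sum to one
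over the edges leaving each node other than the sink. Let $L(\cN)$ be the linear span of the indicator
functions of the sets $\Omega_e$. It contains the constants, and
\begin{equation}
\cM(\cN)=\{P:\log P\in L(\cN)\}.
\label{eq:loglinear}
\end{equation}
Indeed, suppose that $P(x)=\prod_{e\in x}w(e)$ for positive weights $w(e)$, and let $h(v)$ be the total
weight of the paths from $v$ to the sink. Then $\pi(e)=w(e)h(t(e))/h(s(e))$ gives the required edge
probabilities.

Now let $Y=(Y_v)_{v\in V}$ be a vector of variables, each with a finite set $\mY_v$ of at least two
values, and put $\mY=\prod\mY_v$. A \emph{recoding} is a bijection from $\Omega$ to such a set $\mY$. We
say that $\cN$ is \emph{equivalent} to a model on $\mY$ if some recoding carries $\cM(\cN)$ onto that
model.

We consider several classes of models on $\mY$; see \citet{Lauritzen} for background. The
\emph{hierarchical model} with generating class $\cK$ consists of the distributions for which $\log P$
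is a sum of functions of the $y_K$, $K\in\cK$. Here the sets in $\cK$ cover $V$, and none contains
another. The \emph{undirected graphical model} $\cM(\cG)$ is the case where $\cK$ is the set of cliques
of a graph $\cG$. A \emph{conditional independence model} consists of all the distributions that satisfy
a given list of statements $Y_A\cip Y_B\cd Y_C$, with $A$, $B$ and $C$ disjoint. Undirected and directed
graphical models and chain graph models are of this type.

Most generally, a model is \emph{label-invariant} if it is unchanged when the values of any one variable
are permuted. All the models just listed are label-invariant. So are the models obtained from them by
summing out hidden variables, whether or not the numbers of hidden values are specified.

\section{Path Counts}
\label{sec:counts}

Suppose that each variable $Y_v$ is given an interval of integers $[a_v,b_v]\subseteq[1,m]$. The
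associated \emph{interval graph} joins two variables when their intervals meet. Put
\[
K_k=\{v:a_v\le k\le b_v\},\qquad S_k=\{v:a_v\le k<b_v\}.
\]
The \emph{product network} of these intervals has one node at level $k$ for each value of $y_{S_k}$, and
one edge in layer $k$ for each value of $y_{K_k}$. This edge runs from $y_{S_{k-1}}$ to $y_{S_k}$.

Since each variable belongs to consecutive sets $K_k$, the routes correspond one-to-one to the points of
$\mY$, and the sets $\Omega_e$ are the cells $\{Y_{K_k}=y_{K_k}\}$. Each $K_k$ is complete in the interval
graph, and each complete set lies in some $K_k$, because intervals that meet in pairs have a common
point. So by (\ref{eq:loglinear}) the model of a product network is the undirected graphical model of
its interval graph. A product network is an APFA when the edges in layer $k$ are given the symbols
$y_{K_k\setminus S_{k-1}}$.

We want to recognize product networks without knowing the variables. Write $u\reach w$ if there is a
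directed path from $u$ to $w$. A levelled network has \emph{property R} (for rectangular) if the
following hold for all levels $i<j$, where $u,u'$ denote nodes at level $i$ and $w,w'$ nodes at
level~$j$.
\begin{itemize}
\item[(R1)] The number of paths from $u$ to $w$ has the same value $c_{ij}$ for all pairs with
$u\reach w$.
\item[(R2)] If $u\reach w$, $u'\reach w$ and $u\reach w'$, then $u'\reach w'$.
\end{itemize}
In other words, after rows and columns are permuted, the matrix of path counts is block diagonal, and
all entries in the blocks are equal. We set $c_{ij}=1$ when $i\ge j$.

In a product network, $u\reach w$ holds exactly when $u$ and $w$ agree on $S_i\cap S_j$. The paths from
$u$ to $w$ then correspond to the values of the variables whose intervals lie in $[i+1,j]$. So property
R holds, with
\begin{equation}
c_{ij}=\prod_{i<a\le b\le j}n_{ab},
\qquad\mbox{and hence}\qquad
n_{ab}=\frac{c_{a-1,b}\;c_{a,b-1}}{c_{a-1,b-1}\;c_{ab}}.
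\label{eq:nab}
\end{equation}
Here $n_{ab}$ is the number of joint values of the variables with interval $[a,b]$, and is one if there
are no such variables. The converse is proved in Appendix~A.

\result{Assertion I:}{A levelled network has property R if and only if it is isomorphic to a product
network. One variable may be taken for each interval $[a,b]$ with $n_{ab}>1$ in (\ref{eq:nab}), so the
numbers $c_{ij}$ determine the network up to isomorphism.}

For the APFA in the introduction, (\ref{eq:nab}) gives binary variables with the intervals
$[1,2]$, $[2,3]$, \dots, $[p-1,p]$ and $[p,p]$, in agreement with (\ref{eq:parity}).

\section{Contracting and Twisting}
\label{sec:twist}

Property R is sufficient for equivalence to a graphical model. It is not necessary, because different
networks can have the same model. Two operations are responsible for this.

An edge is \emph{idle} if it is the only edge entering some internal node, or the only edge leaving one.
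Contracting an idle edge gives a network whose routes correspond one-to-one to the old ones. The
indicator function of the contracted edge is the sum of those of the edges on the other side of the
node, so $L(\cN)$ and the model are unchanged. A network without idle edges is \emph{reduced}. Any
reduced network obtained from $\cN$ by such contractions is called a \emph{core} of $\cN$. A core need
not be levelled, even when $\cN$ is.

A \emph{subnetwork} is a set of edges that forms a network whose internal nodes meet no other edge of
$\cN$. Single edges and $\cN$ itself are examples. A route that uses an edge of a subnetwork passes
through it from its root to its sink. To \emph{twist} a subnetwork is to detach it, reverse all its
edges, and reattach it with its root and sink interchanged. The routes are unchanged as sets of edges,
so again the model is unchanged.

The edges of $\cN$ are partially ordered, with $e<f$ when $e$ precedes $f$ on some route. This order
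determines the network: two edges have the same source if and only if they have the same predecessors,
they have the same target if and only if they have the same successors, and $t(e)=s(f)$ if and only if
$f$ covers $e$. Let $H(\cN)$ be the comparability graph of the order. Its vertices are the edges of
$\cN$, two of them are adjacent when they lie on a common route, and its maximal cliques are the routes.
Twisting does not alter $H(\cN)$.

We now show that for a reduced network with at least two routes, $H(\cN)$ can be read off from the
model. The closure of $\cM(\cN)$ is obtained by allowing edge probabilities to vanish. The zero set of a
distribution in the closure is therefore a union of sets $\Omega_e$. Every node other than the sink has
at least two outgoing edges, since a single edge leaving the root would be idle or would be the whole
network. So each $\Omega_e$ is itself a zero set. Moreover, if $e\ne f$ then $e$ can be extended to a
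route that avoids $f$, because at each internal node there are at least two ways to continue in either
direction. So no $\Omega_e$ is contained in another. Finally, distinct edges $e$ and $f$ are adjacent in
$H(\cN)$ exactly when $\Omega_e$ meets $\Omega_f$. This proves the following.

\result{Assertion II:}{In a reduced network with at least two routes, the sets $\Omega_e$ are distinct,
and are the minimal non-empty zero sets of the distributions in the closure of the model. Hence a
bijection between the routes of two such networks that carries one model onto the other is induced by a
unique isomorphism of their graphs $H$.}

\section{Profiles}
\label{sec:profiles}

To decide whether some sequence of twists produces property R, we decompose the network. A
\emph{module} of a graph is a set of vertices such that every vertex outside it is adjacent to all of it
or to none of it. Let $H$ be the comparability graph of a finite partial order with at least two
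elements. Its \emph{pieces} are
\begin{itemize}
\item the components of $H$, if $H$ is disconnected (the \emph{parallel} case);
\item the components of the complement of $H$, if this is disconnected (the \emph{series} case);
\item the maximal proper modules of $H$ otherwise (the \emph{prime} case).
\end{itemize}
We use the following theorem of \citet{Gallai}. \emph{The pieces partition the vertices. For any two
pieces, either no element of one is comparable with an element of the other, or all elements of one
precede all elements of the other. Thus the pieces are themselves partially ordered. In the prime case
the comparability graph of this order has no proper module with more than one vertex, and it has exactly
two transitive orientations, each the reverse of the other.}

Each piece $\mu$ of $H(\cN)$ is a subnetwork. To see this, note that the minimal edges of $\mu$ have the
same predecessors, and hence a common source. Likewise the maximal edges have a common target. Now let
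$e'<e$, with both edges in $\mu$. An edge $f$ entering $s(e)$ must be in $\mu$, since otherwise
$f<e'<e$, whereas $e$ covers $f$. Such an edge $f$ is not maximal in $\mu$, so the same reasoning in
reverse shows that all edges leaving $s(e)$ are in $\mu$. The targets of non-maximal edges are treated
symmetrically. So apart from the common source and the common target, every node of $\mu$ has all its
edges in $\mu$, as required.

Replacing each piece by a single edge gives the \emph{quotient} of $\cN$. It is a bundle of parallel
edges in the parallel case, and a single route in the series case. A route of $\cN$ consists of a route
of the quotient together with a route of each piece on it. If $\cN$ is reduced then so are its pieces,
and the graph $H$ of a piece is the corresponding induced subgraph of $H(\cN)$.

We now define the \emph{profile} of a reduced network recursively; not every network will have one. A
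single edge has the trivial profile. A larger network has a profile if
\begin{itemize}
\item[(P1)] its quotient is levelled and has property R, and
\item[(P2)] every piece has a profile, and all pieces in the $k$th layer of the quotient have the same
profile $\kappa_k$, for $k=1,\dots,m$.
\end{itemize}
Its profile is then the pair formed by the array $(c_{ij})$ of the quotient and the list
$(\kappa_1,\dots,\kappa_m)$. We identify this pair with its reversal, formed by $(c_{m-j,m-i})$ and
$(\kappa_m,\dots,\kappa_1)$. In the series case, which is the case $c_{0m}=1$, we also disregard the
order of the list.

\result{Assertion III:}{(i) Two reduced networks with isomorphic graphs $H$ either have the same profile
or both have none. (ii) For each profile $\kappa$ there is a product network $\Pi(\kappa)$ such that
every reduced network with profile $\kappa$ can be turned into a copy of $\Pi(\kappa)$ by twists.}

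Both parts follow by induction, the case of a single edge being trivial. For (i), an isomorphism maps
pieces to pieces and preserves the three cases. In the parallel and series cases the claim is then
immediate. In the prime case Gallai's theorem shows that the order of the pieces is preserved or
reversed. So one quotient is isomorphic to the other or to its reversal, and the claim follows again.

For (ii), fix one pair that represents $\kappa$, and let $\cN$ have profile $\kappa$. Twisting all of
$\cN$ reverses the quotient. In the series case, twisting the union of two consecutive pieces
interchanges them. By (i) these twists do not affect the profiles of the pieces, so we can arrange that
the pair read from $\cN$ is the fixed one. By Assertion I the quotient is then the product network
determined by $(c_{ij})$. By induction, each piece in its $k$th layer can be twisted into
$\Pi(\kappa_k)$. The resulting network depends only on $\kappa$, and its layers fall into $m$ consecutive
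blocks. Give a variable of the quotient with interval $[a,b]$ the union of the blocks $a,\dots,b$, and
shift the intervals of the variables of $\Pi(\kappa_k)$ into the $k$th block. An edge, or a node inside
a block, is specified by an edge of the quotient together with an edge or node of $\Pi(\kappa_k)$, and
the remaining nodes are those of the quotient. So the network is the product network of these intervals.

The remaining step is the central one. It is proved in Appendix~B.

\result{Assertion IV:}{Let $\cN$ be reduced. If an abelian group of automorphisms of $H(\cN)$ acts
transitively on the routes, then $\cN$ has a profile.}

\section{Equivalence with Markov Models}
\label{sec:markov}

We can now put these results together. Suppose that $\cN$ is equivalent to a label-invariant model on
$\mY$. The cyclic shifts of the values of the separate variables generate an abelian group that is
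transitive on $\mY$ and preserves the model. Next, given any transitive abelian group that preserves
$\cM(\cN)$, Assertion II shows that it acts by automorphisms on the graph $H$ of a core. By Assertion IV
the core has a profile. By Assertion III it can then be twisted into a product network, which has
property R. Finally, if a core can be twisted into any network with property R, then by Assertion I the
model is that of an interval graph after recoding. This model is label-invariant, which closes the
circle.

The profile is easy to compute. Let $\cN$ have $q$ edges. A core is reached after fewer than $q$
contractions. The recursive decomposition into pieces can be found in time linear in the size of $H$
\citep{MS}, and it contains fewer than $2q$ subnetworks. The path counts in each quotient are integers
not exceeding $2^q$, obtained by multiplying the adjacency matrices of successive layers. Profiles are
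compared from the smallest pieces upwards, each distinct profile being given an integer name. When a
profile exists, the proofs of Assertions I and III assign the values of the new variables to the edges,
without any listing of routes. This completes the proof of the main result.

\result{Theorem 1.}{Let $\cN$ be an APFA, complete or not, or any other network, with at least two
routes, and let $\cN_0$ be a core of $\cN$. The following are equivalent.
\begin{itemize}
\item[(a)] After some recoding, $\cM(\cN)$ is a directed or undirected graphical model.
\item[(b)] After some recoding, $\cM(\cN)$ is a label-invariant model, for example a graphical model
with hidden variables.
\item[(c)] $\cM(\cN)$ is invariant under a transitive abelian group of permutations of the routes.
\item[(d)] $\cN_0$ has a profile.
\item[(e)] $\cN_0$ can be turned by twists into a levelled network with property R.
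\item[(f)] After some recoding, $\cM(\cN)$ is the undirected graphical model of an interval graph.
\end{itemize}
These conditions can be tested in time polynomial in the number of edges of $\cN$. When they hold, the
graph and the recoding in (f) can be found in polynomial time.}

We turn to the converse question, of which models for given variables $Y$ are equivalent to an APFA.
Suppose first that the hierarchical model with generating class $\cK$ is equivalent to a network $\cN$.
We may take $\cN$ to be reduced, and identify its routes with the points of $\mY$.

Consider a cell $C=\{Y_K=y_K\}$, where $K\in\cK$. The distributions proportional to $\exp(-\lambda 1_C)$
belong to the model, and as $\lambda\to\infty$ they converge to one with zero set $C$. By Assertion II,
$C$ contains some $\Omega_e$. Let $f$ be the indicator function of $\Omega_e$, and let $v\notin K$. No
generator contains $K\cup\{v\}$, so every mixed difference of $f$ in the variables $K\cup\{v\}$ is zero.
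Since $f$ vanishes outside $C$, this says that $f$ does not depend on $y_v$ inside $C$. Hence
$\Omega_e=C$. We denote this edge by $e(K,y)$.

Now fix $y$, and order the generators as the edges $e(K,y)$ occur along the route $y$. Suppose that
$K,K',K''$ occur in this order, and that $v$ lies in $K$ and $K''$ but not in $K'$. Let $z$ differ from
$y$ at $v$ alone. Then $e(K',y)=e(K',z)$, so this edge is comparable with $e(K,z)$. It follows that
either
\[
e(K,z)<e(K',y)<e(K'',y)\qquad\mbox{or}\qquad e(K,y)<e(K',y)<e(K,z).
\]
In both cases some route has $Y_v=z_v$ and also $Y_v=y_v$, which is impossible. So every variable belongs
to consecutive generators. By Section~\ref{sec:counts}, the model is that of an interval graph on $V$.

Conditional independence models are reduced to this case by the next result, proved in Appendix~C.

\result{Assertion V:}{Suppose that a conditional independence model has the form $\{P:\log P\in L\}$,
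for a linear space $L$ containing the constants. Then it is an undirected graphical model $\cM(\cG)$. If
it is the model of a directed acyclic graph, then that graph has no immoralities and its skeleton is
$\cG$.}

In the other direction, the model of an interval graph is that of a product network, which is an APFA.
Also, a directed acyclic graph without immoralities has the same model as its skeleton
\citep{Lauritzen}. We thus have a second theorem.

\result{Theorem 2.}{A hierarchical model or a conditional independence model is equivalent under some
recoding to an APFA, or to any network, if and only if it is the undirected graphical model of an
interval graph on its own variables. In particular, an undirected graphical model is equivalent to an
APFA if and only if its graph is an interval graph. A directed graphical model is equivalent to an APFA
if and only if it has no immoralities and its skeleton is an interval graph.}

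Lastly we consider what happens when no recoding is allowed. Let $\cA$ be a complete APFA for
$X_1,\dots,X_p$. Let $A(i)$ be the set of $a\le i$ such that changing $x_a$ alone can change the node
reached at level $i$, with $A(0)=\emptyset$. That node is a function of $x_{A(i)}$, and property Q states
that for each $i$ the function is one-to-one. The sets $A(i)$ can be found in polynomial time, by
following pairs of nodes along edges with equal symbols.

The node at level $i$ is determined by its predecessor and $x_i$, so $A(i)\subseteq A(i-1)\cup\{i\}$.
Hence each variable belongs to consecutive members of the sequence $K_i=A(i-1)\cup\{i\}$. Let $\cG_\cA$
be the resulting interval graph, in which $a<i$ are adjacent when $a\in A(i-1)$. Its product network has
the values of $x_{A(i)}$ as its nodes at level $i$.

The edge taken by $\cA$ in layer $i$ is a function of $x_{K_i}$, so $\cM(\cA)\subseteq\cM(\cG_\cA)$. On
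the other hand, let $a\in A(i-1)$. Take two strings of length $i-1$ that differ only at $a$ and lead to
different nodes. The indicator function of an edge leaving one of these nodes has a non-zero mixed
difference in $(x_a,x_i)$. So every graph $\cG$ with $\cM(\cA)\subseteq\cM(\cG)$ contains $\cG_\cA$.

If $\cM(\cA)$ is a hierarchical or conditional independence model, then by Theorem 2 it is some
$\cM(\cG)$. Since $\cG$ contains $\cG_\cA$, we obtain $\cM(\cA)=\cM(\cG_\cA)$. Under $\cM(\cG_\cA)$,
different values of $x_{A(i)}$ can give different conditional distributions for $X_{i+1}$, so they must
lead to different nodes of $\cA$. This is property Q. Conversely, if property Q holds then $\cA$ is the
product network of $\cG_\cA$. This gives our last result.

\result{Theorem 3.}{For a complete APFA $\cA$, the interval graph $\cG_\cA$ is the unique smallest
undirected graph on the original variables whose model contains $\cM(\cA)$. The model $\cM(\cA)$ is a
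hierarchical or conditional independence model for these variables if and only if $\cA$ has property Q.}

In particular, the theorem of \citet{EA} remains true for directed graphs that do not respect the order
of the variables. Theorem 3 also settles, for undirected graphs, their question about the existence and
efficient computation of a minimal graphical model containing a given APFA.

\section{An Application}
\label{sec:application}

\citet{EA} selected an APFA for four annual binary records of wheezing in 537 children. Its nodes at
levels 2 and 3 record whether wheezing has so far been always absent, always present, or mixed. Each
internal node other than the two mixed ones has a single incoming edge, and contracting these edges gives
a core. The core falls under the parallel case and has five pieces. Four are single edges, corresponding
to the strings whose first three symbols are equal, and the fifth carries the other twelve routes. So
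(P2) fails. By Theorem 1 the selected model is not a graphical model in any coding of the sixteen
outcomes, even if hidden variables are allowed.

Two further examples illustrate the conditions of the theorem. Consider first four binary variables,
with $X_2\cip(X_3,X_4)$ given $X_1=1$, and $(X_2,X_3)\cip X_4$ given $X_1=2$. The APFA for this model
does not have property R, since the nodes at level 2 are reached by different numbers of paths. Its core
has two branches. One consists of two parallel edges followed by four, and the other of four followed by
two, so property R still fails. It holds after the second branch is twisted. The new variables are
$Y_0=X_1$ and
\[
(Y_1,Y_2)=\left\{\begin{array}{ll}
(X_2,\,(X_3,X_4)) & \mbox{if } X_1=1\\
(X_4,\,(X_2,X_3)) & \mbox{if } X_1=2,
\end{array}\right.
\]
and the model is $Y_1\cip Y_2\cd Y_0$. So neither contraction nor twisting can be omitted from (e).

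Next, take nodes $u_0,u_1,u_2$ at level 1 and $w_0,w_1,w_2$ at level 2. Join the root to each $u_i$ by
two edges, each $w_i$ to the sink by two edges, and $u_i$ to $w_i$ and $w_{i+1}$ by single edges, with
indices taken modulo 3. This network is reduced, and its automorphisms act transitively on its 24
routes. Its pieces are the six double edges and the six single edges. The quotient satisfies (R1) but
not (R2), so the model is not graphical in any coding. Thus the word ``abelian'' cannot be dropped
from~(c).

\section{Related Work}
\label{sec:related}

APFA are special cases of the staged trees and chain event graphs of \citet{SA}. The closest results
known to us keep the variables fixed. \citet{LV} showed that the staged tree of a directed graphical
model is simple exactly when the parent sets satisfy a running condition, essentially the one in
\citet{EA}. \citet{DS} characterized decomposable models through balanced staged trees. \citet{VCL}
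constructed the minimal directed graph, consistent with a given order, whose model contains a given
staged tree. The first part of Theorem 3 is the undirected counterpart of that construction. For
directed graphs, the exclusion of immoralities in Assertion V is known \citep{GHKM}.

Equivalence under arbitrary identification of outcomes was studied by \citet{GS}. They described swap
and resize operations on staged trees, which play much the same part as twisting and contraction do here,
and they observed that equivalent trees can suggest new variables. They did not give a test for whether
an equivalence class contains a graphical model. Theorem 1 provides one for APFA and simple chain event
graphs, and it works on the network rather than on the much larger tree.

Several of the tools come from other fields. Product networks are the products of elementary trellises
used in coding theory \citep{KS}, and \citet{FT} found a decomposition of this kind for group codes, in
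which a group that respects time is given in advance. Certain switching networks have been characterized
by counting paths and components \citep{BFJ}. Once property R has been translated into the commutativity
of averaging operators, Assertion I is an instance of the theorem of \citet{SB} that distributive
lattices of commuting uniform partitions admit coordinates; we include a direct proof. Twists go back to
\citet{Whitney}. Contraction of idle edges is standard in the theory of flow polytopes, where \citet{HO}
use it to decide when a flow polytope is an order polytope.

\section{Discussion}
\label{sec:discussion}

The aim here has been to separate the question of whether an APFA is a graphical model from the choice
of variables. What we believe to be new is the necessity of the path count condition under arbitrary
recodings, its equivalence with abelian symmetry, and the resulting polynomial-time test. We end with
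some remarks on the scope of these results.

Nothing is gained by allowing randomized recodings. Suppose that a stochastic matrix $T$ carries
$\cM(\cN)$ onto a graphical model, and that a stochastic matrix $T'$ satisfies $PTT'=P$ for all $P$ in
$\cM(\cN)$. The closures of both models contain all point masses. So $TT'$ is the identity and $T$ is
square, and a stochastic matrix with a stochastic inverse is a permutation matrix. Theorem 1 therefore
also describes when an APFA and a graphical model are equivalent as statistical experiments.

The polynomial-time test relies on the special structure of graphical models. Deciding whether two
arbitrary APFA agree after a bijection of their routes is at least as hard as testing isomorphism of
bipartite graphs with all degrees at least two. Given such a graph, direct its edges from left to right.
Add two edges from a root to each left vertex, and three from each right vertex to a sink. The result is
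a reduced APFA. In its graph $H$, the classes of vertices with equal neighbourhoods have sizes two, three
and one according as they represent left vertices, right vertices or edges. So $H$ determines the
bipartite graph, and by Assertion II so does the model.

We have not treated chain event graphs in which distinct nodes share their edge probabilities. These
models need not be log-linear, and they include all directed graphical models, so interval graphs cannot
suffice for them. It would be interesting to know how hard it is to recognize those that are graphical
in some coding.

\section*{Appendix A: proof of Assertion I}

We saw in Section~\ref{sec:counts} that product networks have property R and satisfy (\ref{eq:nab}).
Suppose conversely that $\cN$ has property R. For $0\le i,j\le m$ define a relation $\sim_{ij}$ on the
routes as follows. If $i>j$, then $x\sim_{ij}y$ means that $x$ and $y$ use the same edges in layers
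$j+1,\dots,i$. If $i\le j$, it means that the level $j$ node of $x$ can be reached from the level $i$
node of $y$; for $i=j$ this says that the two nodes coincide. By (R2), each $\sim_{ij}$ is an
equivalence relation.

Let $F_j$ be the $\Omega\times\Omega$ matrix that averages over routes agreeing in all layers after the
$j$th. Let $B_i$ be the matrix that averages over routes agreeing in the first $i$ layers. By (R1) the
classes concerned have sizes $c_{0j}$ and $c_{im}$. Both kinds of matrix are symmetric, and
$F_jF_{j'}=F_{\max(j,j')}$ and $B_iB_{i'}=B_{\min(i,i')}$.

Put $E_{ij}=F_jB_i$. Its $(x,y)$ entry is $1/(c_{0j}c_{im})$ times the number of routes that agree with
$y$ up to level $i$ and with $x$ from level $j$ onwards. This number is $c_{ij}$ if $x\sim_{ij}y$, and
zero otherwise. The rows of $E_{ij}$ sum to one. Hence all classes of $\sim_{ij}$ have the same size
$d_{ij}$, and $E_{ij}$ averages over these classes. In particular $E_{ij}$ is symmetric, so $F_j$
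commutes with $B_i$, and
\begin{equation}
E_{ij}E_{i'j'}=E_{\min(i,i'),\,\max(j,j')}.
\label{eq:commute}
\end{equation}
It follows that $\sim_{ij}$ refines $\sim_{i'j'}$ whenever $i'\le i$ and $j'\ge j$.

Fix $1\le a\le b\le m$. Let $C$ be a class of $\sim_{a-1,b-1}$ and $D$ a class of $\sim_{ab}$. We compare
the entries indexed by $x\in C$ and $y\in D$ in the identity $E_{a-1,b-1}E_{ab}=E_{a-1,b}$. This gives
\[
|C\cap D|=\left\{\begin{array}{ll}
d_{a-1,b-1}\,d_{ab}/d_{a-1,b} & \mbox{if $C$ and $D$ lie in the same class of $\sim_{a-1,b}$}\\
0 & \mbox{otherwise.}
\end{array}\right.
\]
The relation $\sim_{a,b-1}$ refines both $\sim_{a-1,b-1}$ and $\sim_{ab}$, and its classes have equal
size. So every non-empty set $C\cap D$ splits into the same number $n_{ab}$ of classes of
$\sim_{a,b-1}$. Within each such set, number these classes arbitrarily from 1 to $n_{ab}$. Let
$Y_{ab}(x)$ be the number of the class that contains $x$.

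Put $V_{ij}=\{(a,b):1\le a\le b\le m,\ a\le i,\ b>j\}$. We claim that for $j\ge i-1$, the variables
indexed by $V_{ij}$ are constant on the classes of $\sim_{ij}$, and put these classes in one-to-one
correspondence with all combinations of their values. We use downward induction on $j-i$.

If $i=0$ or $j=m$, there is a single class and $V_{ij}$ is empty. Otherwise $(i,j)=(a,b-1)$ for some
$1\le a\le b\le m$. A class of $\sim_{a,b-1}$ is specified by a value of $Y_{ab}$ together with classes
$C$ and $D$ as above that lie in the same class of $\sim_{a-1,b}$. By induction, $C$ and $D$ correspond
to arbitrary values on $V_{a-1,b-1}$ and $V_{ab}$ that agree on $V_{a-1,b}$. Now $V_{a-1,b}$ is the
intersection of these two sets, and their union is $V_{a,b-1}\setminus\{(a,b)\}$. The claim follows.

The classes of $\sim_{kk}$ correspond to the nodes at level $k$, and those of $\sim_{k,k-1}$ to the edges
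in layer $k$. If $Y_{ab}$ is given the interval $[a,b]$, then $V_{kk}=S_k$ and $V_{k,k-1}=K_k$. The class
of an edge is contained in the classes of its source and target, so these nodes are obtained by
restricting its values to $S_{k-1}$ and $S_k$. After discarding the variables with only one value, we
have identified $\cN$ with a product network.

Every class used in defining the $Y_{ab}$ is specified by an edge or by a set of nodes at one level. The
construction can therefore be carried out in polynomial time.

\section*{Appendix B: proof of Assertion IV}

Let $\Gamma$ be the group. We use induction on the number of edges, a single edge being trivial. The
group permutes the pieces. By induction and Assertion III(i), it is enough to show three things: that
(P1) holds, that pieces in the same layer have isomorphic graphs $H$, and that the stabilizer of each
piece is transitive on the routes of that piece.

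\medskip\noindent\emph{The series case.} Here (P1) is trivial and each layer contains one piece. Let a
piece have an orbit of size $r$, so that its stabilizer $\Gamma_0$ has index $r$. Since $\Gamma$ is
abelian, $\Gamma_0$ fixes each of these $r$ pieces, and has the same number $k$ of orbits on the routes
of each. Consider the $r$-tuples consisting of one route from each of the $r$ pieces. The group $\Gamma$
is transitive on them, so $\Gamma_0$ has at most $r$ orbits on them. But it has at least $k^r$. Hence
$k^r\le r$, and $k=1$.

\medskip\noindent\emph{The other cases, when every element of $\Gamma$ preserves the order of the
pieces.} This assumption is automatic in the parallel case. Now $\Gamma$ acts by automorphisms on the
quotient, and transitively on its routes. So the quotient is levelled, and $\Gamma$ preserves its levels.
Moreover $\Gamma$ is transitive on each layer, and on the pairs $u\reach w$ at any two given levels. This
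gives (R1), and shows that pieces in the same layer have isomorphic graphs.

Suppose that $u\reach w$, $u'\reach w$ and $u\reach w'$. Choose $g$ taking $(u,w)$ to $(u',w)$, and $h$
taking $(u,w)$ to $(u,w')$. Then $ghu=u'$ and $ghw=hgw=w'$. So $u'\reach w'$, which is (R2).

Finally, extend two routes of a piece to routes of $\cN$. An element taking one extension to the other
preserves layers, so it fixes the piece and takes the first route to the second.

\medskip\noindent\emph{Order cannot be reversed in the prime case.} By Gallai's theorem each element of
$\Gamma$ either preserves or reverses the order of the pieces. Call it \emph{even} or \emph{odd}
accordingly. It acts on the quotient, nodes included, as an automorphism or as an isomorphism onto the
reversed network. We must show that there are no odd elements.

By transitivity all routes of the quotient have the same length $m$, and $m\ge2$ since we are not in the
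parallel case. For a route $x$ of $\cN$, let $u(x)$ and $w(x)$ be the nodes at levels 1 and $m-1$ of the
quotient through which it passes. Let $f(x)$ and $l(x)$ be the sets of its edges in its first and last
pieces. The four maps $u,w,f,l$ commute with even elements, while for odd $g$
\[
u(gx)=g\,w(x),\quad w(gx)=g\,u(x),\quad f(gx)=g\,l(x),\quad l(gx)=g\,f(x).
\]
Say that two routes \emph{cross} if they share an internal node of the quotient. We need two
observations.
\begin{itemize}
\item[(i)] If $x$ and $y$ cross, we can follow $x$ up to the shared node and $y$ afterwards. This gives a
route $z$ with $u(z)=u(x)$, $f(z)=f(x)$, $w(z)=w(y)$ and $l(z)=l(y)$.
\item[(ii)] If the routes are divided into two non-empty classes, then some route in one class crosses
some route in the other. For otherwise, since every edge of the quotient meets an internal node, no piece
would be used by both classes, and $H(\cN)$ would be disconnected.
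\end{itemize}

We first show that
\begin{equation}
\mbox{there is no odd $g$ and route $x$ with $u(gx)=u(x)$ and $w(gx)=w(x)$.}
\label{eq:noodd}
\end{equation}
Such a $g$ would interchange $u(x)$ and $w(x)$. Any $h\in\Gamma$ commutes with $g$ and maps
$\{u(x),w(x)\}$ onto $\{u(hx),w(hx)\}$. By transitivity, $g$ would interchange $u(y)$ and $w(y)$ for
every route $y$. Then $w(y)$ determines $u(y)$, so by (i) crossing routes have the same value of $u$. By
(ii), $u$ is constant. So all routes pass through one internal node. Every edge before this node is
adjacent in $H(\cN)$ to every edge after it, which puts us in the series case. This contradiction proves
(\ref{eq:noodd}).

Now suppose that odd elements exist. By (\ref{eq:noodd}) none of them fixes a route, so the even elements
have exactly two orbits on the routes. By (ii) two routes in different orbits cross, and the route $z$
formed from them in (i) lies in a different orbit from one of them. So there are two routes in different
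orbits with the same value of $f$ or the same value of $l$. Reversing $\cN$ if necessary, we may assume
the former. Thus for some route $x$ and some odd $g$,
\[
f(x)=f(gx)=g\,l(x).
\]

In the quotient only one edge leaves $w(x)$, since two edges from it to the sink would form a proper
module. In $\cN$ at least two edges leave $w(x)$, because $\cN$ is reduced. Hence there is a route
$x'\ne x$ that differs from $x$ only within its last piece. Write $x'=hx$ with $h\in\Gamma$. By
(\ref{eq:noodd}), $h$ is even, so $h\,f(x)=f(x')=f(x)$. Therefore
\[
g\,l(x')=gh\,l(x)=hg\,l(x)=h\,f(x)=f(x)=g\,l(x).
\]
So $l(x')=l(x)$, and hence $x'=x$. This contradiction completes the proof.

\section*{Appendix C: proof of Assertion V}

Let $\cM$ be the model. It is label-invariant and contains every product distribution. So $L$ is
invariant under permutations of the values of each variable, and contains every function of a single
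variable. Let $\cG$ join $u$ and $v$ when some $f\in L$ has a non-zero mixed second difference in
$(y_u,y_v)$. By M\"obius inversion, as in the Hammersley--Clifford theorem \citep{Lauritzen}, each
$f\in L$ is a sum of functions on the cliques of $\cG$. Thus $\cM\subseteq\cM(\cG)$.

For the reverse inclusion it suffices to show that $C$ separates $A$ from $B$ in $\cG$ whenever
$Y_A\cip Y_B\cd Y_C$ holds throughout $\cM$. Suppose not, and let $v_0,\dots,v_r$ be a shortest path from
$A$ to $B$ that avoids $C$. It has no chords. Choose two values, called $\pm1$, for each variable on the
path, and one value for each other variable. Let $T\subseteq\mY$ be the set of points that use only the
chosen values. On $T$, each $f\in L$ equals
\[
\sum_{i=1}^r J_i(f)\,y_{v_{i-1}}y_{v_i}
\]
plus functions of single variables. By the definition of $\cG$ and the invariance of $L$, none of the
linear functionals $J_i$ vanishes identically on $L$. So for some $f\in L$ they are all non-zero.

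By adding functions of single variables to this $f$, we can cancel the remaining terms on $T$, and make
the probability outside $T$ tend to zero. In the limit $Y_C$ is constant, and $Y_{v_0}$ and $Y_{v_r}$
have correlation $\prod_i\tanh J_i(f)\ne0$. But conditional independence is preserved under limits of
distributions on a finite set. This is a contradiction, so $\cM=\cM(\cG)$.

Finally, let $\cM$ be the model of a directed acyclic graph. Two non-adjacent vertices of that graph are
conditionally independent given some set, so by the above they are not adjacent in $\cG$. On the other
hand, take a parent and its child, or two parents of a common child. They are adjacent in $\cG$, as is
seen by giving the child a generic conditional distribution and making all the other variables
independent and uniform. So $\cG$ contains the moral graph and is contained in the skeleton. The three
graphs therefore coincide, and there are no immoralities.

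\end{document}
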